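# $k$-Median Clustering on a Private Metric: Single-Source Distances and Tree Embeddings with Polylogarithmic Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private algorithms for $k$-median on graphs hide the demand points but read the metric freely, for instance to build a hierarchically well-separated tree (HST) for initialization. We study the case where the edge weights are private as well. Our main result is a polynomial-time $\epsilon$-differentially private algorithm that releases the distance from a given vertex set to *every* vertex of an *arbitrary* directed or undirected graph. Its error is purely additive and of size $O(\epsilon^{-1}\log^{13}n)$. Polylogarithmic error was known for special graphs such as trees, and it is impossible for all pairs of vertices. As applications, we release an HST with optimal expected stretch $O(\log n)$ and polylogarithmic additive error, and we give a constant-factor $k$-median algorithm that protects both the weights and the demand set $D$. Its additive error is $\epsilon^{-1}(k\triangle+|D|)\,\mathrm{polylog}(n)$, where $\triangle$ is the diameter. Both terms are necessary.

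## 1 Introduction

In the $k$-median problem on a graph, we choose $k$ vertices so that the total shortest-path distance from a demand set $D$ to the chosen vertices is small. An algorithm has *multiplicative error* $\gamma$ and *additive error* $\xi$ if its output $F$ satisfies
$$cost_k(F,D)\le \gamma\, OPT_k(D)+\xi .$$
An instance contains two kinds of data: who belongs to $D$, and how long the edges are. In a road network or a social network, both come from individuals.

**Clustering with a public metric.** Gupta et al. (2010) gave a local search algorithm that is differentially private (DP) with respect to $D$. They also proved that additive error $\Omega(\epsilon^{-1}\triangle k\log(n/k))$ is necessary. Our starting point is the work of Fan, Li and Li (2022a). They embed the metric into an HST, choose initial centers from noisy counts on the tree, and so shorten the private local search. Ghazi et al. (2024) later obtained $\gamma=O(1)$ and $\xi=O(\epsilon^{-1}\triangle k\log n)$. All these algorithms treat the metric as public. We ask whether the tree and the clustering can still be computed when the metric must be protected.

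**Distances with private weights.** In the model of Sealfon (2016), the graph is public and its weights are private. He obtained polylogarithmic error for distances on trees, and showed that publishing a short *path* in a general graph requires error $\Omega(n)$. For all-pairs distances, the work of Chen et al. (2022), Fan, Li and Li (2022b) and Ghazi et al. (2022) gave error $\tilde O(n^{2/3}/\epsilon)$ under pure DP and $\tilde O(\sqrt n/\epsilon)$ under approximate DP. Ghazi et al. (2022) also allowed multiplicative error, and asked whether additive error $n^{o(1)}$ then becomes possible.

Two recent preprints (arXiv:2612.16185, arXiv:2612.43221) continue the study of all-pairs distances by recursive methods, the second with multicommodity flows. We know them only from excerpts and use nothing from them. Any purely additive all-pairs bound is at least $\tilde\Omega(n^{1/4})$ (Bodwin et al., 2024).

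Clustering needs less than all pairs: it needs the distance from each vertex to a set of centers. These distances lie on a shortest-path forest, so one might run Sealfon's tree mechanism on that forest, as Campbell and Zhu (2024) propose. Their privacy argument treats the forest as fixed, but it depends on the weights. Changing one weight can move many vertices to another branch, and the correlations in the noise reveal the move. To our knowledge, all established single-source bounds for general graphs are polynomial in $n$.

**The main contributions** are the following polynomial-time, pure $\epsilon$-DP algorithms.

- **Distances (Theorem 3.6).** On every directed or undirected graph, we release all distances from a vertex set with additive error $O(\epsilon^{-1}\log^{13}n)$. There is no multiplicative error and no bound on the weights.
- **Tree embedding (Theorem 4.2).** We release an HST that dominates the private metric $\rho$ and has expected distances $O(\log n)\rho(x,y)+\epsilon^{-1}\mathrm{polylog}(n)$.
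- **$k$-median (Theorems 5.3 and 5.5).** With private weights, we obtain $\gamma=O(1)$ and additive error $\epsilon^{-1}\mathrm{polylog}(n)$ per demand point, for all $k$ and $\triangle$. Protecting $D$ as well adds $\epsilon^{-1}k\triangle\,\mathrm{polylog}(n)$. In the worst case, both terms are optimal up to polylogarithmic factors.

## 2 Background and Setup

### 2.1 Differential Privacy (DP)

A simple graph $G=(U,E)$ with $n\ge2$ vertices is public. The input consists of nonnegative rational edge weights $w$ and, for clustering, a set $D\subseteq U$. We write $\rho$ for the shortest-path distance under $w$.

**Definition 2.1.** Inputs $(w,D)$ and $(w',D')$ are *adjacent* if either $D=D'$ and $\|w-w'\|_1\le1$, or $w=w'$ and $D,D'$ differ in one point. An algorithm is *$\epsilon$-DP* if the probability of every output event changes by a factor of at most $e^\epsilon$ between adjacent inputs.

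When $D$ is absent or public, only the first kind of adjacency applies. We assume $0<\epsilon\le1$, and use the Laplace mechanism and adaptive composition (Dwork et al., 2006). "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any constant $c\ge1$ fixed in advance. Real arithmetic and draws from standard distributions count as unit operations, and running times are in expectation.

### 2.2 Metric $k$-Median Clustering

**Definition 2.2.** Let $G$ be undirected and connected, with diameter $\triangle$ under $\rho$. Put $cost(F,D)=\sum_{v\in D}\rho(v,F)$, written $cost_k(F,D)$ when $|F|=k$. Its minimum over all $F\subseteq U$ of size $k$ is $OPT_k(D)$.

**Example 2.1.** A city places $k$ clinics. The street map is public. Travel times are estimated from drivers' location records, and $D$ lists the patients' addresses. The chosen sites should expose neither a driver nor a patient.

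### 2.3 The Exponential Mechanism with a Convex Score

We use a known form of the exponential mechanism (McSherry and Talwar, 2007; Kalai and Vempala, 2006; Bassily et al., 2014). Proofs omitted from the main text are in Appendix A.

**Lemma 2.1.** *Let $Z\subset\mathbb R^M$ be a nonempty public polytope. Let $s$ be a continuous convex function on $Z$ that changes pointwise by at most $\delta$ between adjacent inputs. Draw $z\in Z$ with density proportional to $\exp(-\epsilon_0s(z)/(2\delta))$, relative to Lebesgue measure on the affine hull of $Z$. This draw is $\epsilon_0$-DP, and*
$$E[s(z)]\le\min_Z s+2M\delta/\epsilon_0 .$$

## 3 Private Distances via Hidden Flows

In this section $G$ is directed. For an undirected graph, replace each edge by two arcs and halve $\epsilon$. Fix a nonempty public set $S\subseteq U$, discard the vertices it cannot reach, and put $\varphi(v)=\rho(S,v)$.

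The algorithm maintains public upper bounds on $\varphi$ and improves them by measuring selected vertices, called *markers*. It never publishes a path. Paths appear only as flows inside linear programs. If every edge carries flow $O(q)$, such a program has sensitivity $O(q)$. We show that about $1/q$ new markers suffice to halve the capacity that the flow needs. The product of dimension and sensitivity in Lemma 2.1 therefore stays polylogarithmic while the capacity is driven to zero.

For a sufficiently large constant $c'$, set
$$B=\lfloor\log_2n\rfloor+1,\qquad \eta=B^{-2},\qquad \beta=n^{-c'},\qquad K=\lceil3\eta^{-2}\ln(3n^2/\beta)\rceil .$$
Then $K=O(\log^5n)$, $(1+\eta)^B\le2$ and $(1+\eta)^{B^2}\le3$. Each private draw has budget $\epsilon_0$, fixed below.

### 3.1 Selecting Markers

We describe selection abstractly because it is used again in Section 5. The following data are public:

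- a set of at most $n+1$ *markers*, and for each marker $x$ an explicit polytope $\mathcal A_x$ of *actions*;
- a linear *load* map from each $\mathcal A_x$ to $[0,1]^J$, where $J\le3n^2$;
- numbers $\Lambda>0$ and $q$, where $1/q$ is a positive integer at most $8n$.

Each $\mathcal A_x$ also carries a linear *gain*, which depends on the private input. A *mixed action* is a random marker together with an action for it. Its load and gain are the expected load and gain. Bounds on loads are coordinatewise. We assume:
$$\text{a mixed action of load at most }2q\text{ changes its gain by at most }q\Lambda\text{ between adjacent inputs.}\tag{1}$$

Fix a map from $\{0,1\}^B$ onto the markers. Each of $M=K/q$ agents will choose a string, one bit at a time.

Suppose that each agent has chosen $j$ bits. A *plan* gives each agent a distribution over the strings extending its prefix, with an action for each string in the support. The load and gain of a plan are averages over the agents. Let $\mathcal P_j$ be the set of plans with load at most $(1+\eta)^jq$. In the variables "probability" and "probability times action", $\mathcal P_j$ is a public polytope of polynomial size, and the gain is linear.

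> **Algorithm 1: SELECT**
>
> For $j=0,\dots,B-1$:
> 1. Abort if $\mathcal P_j$ is empty. For a plan, let $z_i$ be the probability that the next bit of agent $i$ is 1. Let $Z$ be the set of vectors $z$ arising from $\mathcal P_j$.
> 2. Let $-s(z)$ be the largest gain of a plan in $\mathcal P_j$ with vector $z$. Draw $z$ by Lemma 2.1 with $\delta=q\Lambda$.
> 3. Independently for each $i$, append to the prefix of agent $i$ a bit that equals 1 with probability $z_i$.
>
> Abort if $\mathcal P_B$ is empty. Otherwise output the markers $x_1,\dots,x_M$.

The third step is randomized rounding in the sense of Raghavan and Thompson (1987). Fixing one bit at a time keeps the dimension of each draw at $M$ rather than $Mn$.

**Lemma 3.1 (Selection).** *Each draw in Algorithm 1 is $\epsilon_0$-DP. Suppose that every action has gain at most $\Gamma$, where $\Gamma\ge0$, and that some mixed action of load at most $q$ has gain $V^*$. Let $V$ be the positive part of the largest gain in $\mathcal P_B$, with $V=0$ after an abort. Then*
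$$E[V]\ge V^*-B\,(2K\Lambda/\epsilon_0+\beta\Gamma).$$

### 3.2 The Distance Algorithm

A *labeling* is a map $\ell:U\to\mathbb Z_{\ge0}$ that vanishes on $S$. It is *valid* if $\ell\ge\varphi$. A *unit flow* $f$ consists of a start distribution $f^-$ on $U$, an end distribution $f^+$ on $U$, and values $f(e)\in[0,1]$ such that
$$f^-(v)+\sum_{e\text{ into }v}f(e)=f^+(v)+\sum_{e\text{ out of }v}f(e)\qquad\text{for all }v.$$
Its length is $len_\ell(f)=\langle\ell,f^-\rangle+\langle w,f\rangle$, where $\langle w,f\rangle=\sum_ew_ef(e)$. Thus a flow may start anywhere by paying the label there. Since $w_{uv}\ge\varphi(v)-\varphi(u)$,
$$\langle w,f\rangle\ge\langle\varphi,f^+-f^-\rangle,\qquad\text{and so}\qquad len_\ell(f)\ge\langle\varphi,f^+\rangle\ \text{ for valid }\ell.\tag{2}$$

The algorithm works in *passes*. Let $\ell^\circ$ be the labeling at the start of the current pass. Define
$$gain_\ell(f)=\langle\ell^\circ,f^+\rangle-len_\ell(f),$$
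$$Val(\ell,b,\sigma)=\max\{gain_\ell(f):\ f(e)\le b\text{ for all }e,\ \ f^+(v)\le\sigma\text{ for all }v\}.$$
At capacity $b=1$, this measures how much $\ell^\circ$ could be improved. At $b=0$, it measures how much $\ell$ has improved it. If $\ell\le\ell^\circ$ and $\sigma\ge1/n$, then $Val\ge0$, as witnessed by the uniform flow that uses no edge.

A *step* with parameters $(q,\sigma)$ lowers the capacity from $8q$ to $4q$. The last step of a pass lowers it to $0$. A step calls SELECT with markers $U\cup\{\bot\}$ and the following actions.

- An action for $x\in U$ is a pair $(f,g)$ of unit flows, where $f$ ends at $x$ and $g$ starts at $x$. Its gain is $\langle\ell^\circ,g^+\rangle-\langle w,g\rangle-len_\ell(f)$.
- An action for $\bot$ is a single unit flow $g$, with gain $gain_\ell(g)$. Here we set $f(e)=0$.
- Every action must satisfy $g^+(v)\le\sigma/q$ for all $v$. In the last step, it must also satisfy $g(e)=0$ for all $e$.

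The load has coordinates $f(e)/8$ and $g(e)/2$ for each edge, and $q\,g^+(v)/\sigma$ for each vertex. At load $2q$, the coefficient of each $w_e$ in the gain has absolute value at most $16q+4q$. So (1) holds with $\Lambda=20$.

Put $m=\lceil(64K/\epsilon_0)\ln(8Kn/\beta)\rceil$.

> **Algorithm 2: STEP$(\ell,q,\sigma)$**
>
> 1. Run SELECT, and let $I=\{i:x_i\ne\bot\}$. If SELECT aborts or $I$ is empty, return $\ell$.
> 2. Let $\mathcal F$ consist of the families $(f_i)_{i\in I}$ of unit flows in which $f_i$ ends at $x_i$ and $\sum_if_i(e)\le16K$ for every $e$. For $h\in\prod_{i\in I}[-m,\ell(x_i)]$, put
> $$s(h)=\min_{\mathcal F}\ \sum_{i\in I}\Big(len_\ell(f_i)+|len_\ell(f_i)-h_i|\Big).$$
> 3. Draw $h$ by Lemma 2.1 with $\delta=32K$.
> 4. For each $i\in I$, set $\ell(x_i)\leftarrow\min\{\ell(x_i),\lceil h_i\rceil+m\}$. Return $\ell$.

The polytope $\mathcal F$ is public, and it contains the family that uses no edge. The score is convex, being a partial minimum of a jointly convex function. Between adjacent inputs, the lengths in any one family change by at most $16K$ in total. So $\delta=32K$ is a correct sensitivity bound.

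> **Algorithm 3: DP-Distance$(S,\epsilon)$**
>
> Set $R=\lceil12B\ln(n/\beta^2)\rceil$ and $\epsilon_0=\epsilon/(2+2RB(B+1))$.
> 1. Put $\ell=0$ on $S$. For $v\notin S$, put $\ell(v)=\max\{0,\lceil\varphi(v)+Lap(n/\epsilon_0)+(n/\epsilon_0)\ln(n/\beta)\rceil\}$.
> 2. Repeat the following pass $R$ times.
>    - Set $\ell^\circ=\ell$. Choose $\nu$ uniformly from $\{0,\dots,B-1\}$, and put $N=2^\nu$.
>    - For $j=0,\dots,\nu$, set $\ell\leftarrow\mathrm{STEP}\big(\ell,\ 2^{-j}/8,\ (1+\eta)^{Bj}/N\big)$. The step $j=\nu$ is the last step.
> 3. Output $\ell$.

**Proposition 3.2 (Complexity).** *Each draw in Algorithms 1 and 2 can be replaced by a polynomial-time $2\epsilon_0$-DP procedure. The distribution of the resulting bits or labels changes by at most $2\beta$ in total variation.*

### 3.3 Approximation Error

The first lemma says that good markers exist. It plays the role that splitting a known tree plays in Sealfon (2016).

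**Lemma 3.3 (Cutting).** *In every step, some mixed action of load at most $q$ has gain at least $Val(\ell,8q,\sigma)$.*

For the analysis only, consider the *clipped* process, which replaces $\ell$ by $\max\{\ell,\lceil\varphi\rceil\}$ after each step.

**Lemma 3.4 (One step).** *Suppose $\varphi\le\ell\le\ell^\circ\le\varphi+1/(\beta\epsilon_0)$. Clipping changes the output of STEP with probability at most $\beta$. The clipped output $\bar\ell$ satisfies*
$$E\big[Val(\bar\ell,b,(1+\eta)^B\sigma)\big]\ge Val(\ell,8q,\sigma)-\tau_0,$$
*where $b=0$ in the last step, $b=4q$ otherwise, and $\tau_0=(41KB+64K)/\epsilon_0+m+1$.*

This controls an average error. To control the maximum error, we use the potential
$$\Psi_\ell(\theta)=\sum_v(\ell(v)-\varphi(v)-\theta)_+$$
with a threshold $\theta$ that rises in each pass. Put $\tau=B\tau_0=O(\epsilon_0^{-1}\log^7n)$.

**Lemma 3.5 (One pass).** *Suppose $\varphi\le\ell^\circ\le\varphi+1/(\beta\epsilon_0)$, and let $\ell'$ be the result of a clipped pass. For every $\theta\ge0$,*
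$$E[\Psi_{\ell'}(\theta+\tau)]\le\Big(1+\frac1{6B}\Big)^{-1}\Psi_{\ell^\circ}(\theta).$$

Iterating Lemma 3.5 gives our main theorem.

**Theorem 3.6 (Private distances).** *For every graph and every source set $S$, Algorithm 3, implemented by Proposition 3.2, is $\epsilon$-DP and runs in polynomial time. With high probability, for all $v\in U$,*
$$\rho(S,v)\le\ell(v)\le\rho(S,v)+O(\epsilon^{-1}\log^{13}n).$$

## 4 An HST for a Private Metric

From now on $G$ is undirected and connected. A *query* to a public set $Q$ is a call to Algorithm 3. It returns numbers $\hat\rho(v,Q)$ that w.h.p. satisfy
$$\rho(v,Q)\le\hat\rho(v,Q)\le\rho(v,Q)+A\qquad\text{for all }v.\tag{3}$$
We set $\rho(v,\emptyset)=\hat\rho(v,\emptyset)=\infty$.

Each algorithm below has a fixed allowance of $p=\mathrm{polylog}(n)$ queries, and halts if it would exceed it. Splitting the budget evenly gives $A=\Theta(p\,\epsilon^{-1}\log^{13}n)$. Put $A'=(B+1)A$. In the analysis we assume (3) throughout. Formally, we move each answer to the nearest point of its interval, which w.h.p. leaves the run unchanged.

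A query does not say which point of $Q$ is near $v$. The next lemma supplies this. It adapts the least-element lists of Cohen (1997) and the bunches of Thorup and Zwick (2005).

**Lemma 4.1 (Ordered estimates).** *Order a nonempty public set $S$ uniformly at random. With $O(\log^3n)$ queries, one can compute $\tilde\rho(v,u)$ for all $v\in U$ and $u\in S$ so that w.h.p.:*

1. *$\tilde\rho(v,u)\le\rho(v,u)+A'$;*
2. *if $\tilde\rho(v,u)<\tilde\rho(v,u')$ for every $u'$ preceding $u$, then $\rho(v,u)\le\tilde\rho(v,u)$.*

In particular, let $a(v)$ be the first minimizer of $\tilde\rho(v,\cdot)$. This gives a public *assignment* $a:U\to S$ with
$$\rho(v,a(v))\le\rho(v,S)+A'\qquad\text{for all }v.\tag{4}$$

We now run the construction of Fakcharoenphol, Rao and Talwar (2004) on these estimates.

> **Algorithm 4: Private 2-HST**
>
> 1. Apply Lemma 4.1 to $S=U$, with order $u_1,\dots,u_n$.
> 2. Draw $\vartheta$ uniformly from $[1,2)$, and put $r_j=\vartheta2^jA'$. Let $L\ge0$ be least with $r_L\ge\max_v\tilde\rho(v,u_1)$.
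> 3. Let $c_j(v)$ be the first $u$ with $\tilde\rho(v,u)\le r_j$, or $v$ itself if there is none.
> 4. The level-$j$ nodes are the classes of vertices with equal $(c_L(v),\dots,c_j(v))$. The vertices are leaves below level 0. Join each level-$j$ node to its children by edges of length $r_j$.

**Theorem 4.2.** *Algorithm 4 is $\epsilon$-DP and runs in polynomial time. There is an event $\mathcal E$ of high probability on which the tree metric satisfies $\rho^T\ge\rho$, and for all $x,y\in U$,*
$$E[\rho^T(x,y)\mid\mathcal E]\le O(\log n)\,\rho(x,y)+O(\epsilon^{-1}\log^{18}n).$$

**Remark 4.1.** Stretch $\Omega(\log n)$ is necessary even without privacy (Bartal, 1996). Any method that reads the metric only through the tree, such as the initialization of Fan, Li and Li (2022a), now protects the weights by post-processing.

## 5 $k$-Median with a Private Metric

Clustering on the tree would lose a factor of $O(\log n)$. To obtain a constant factor we use queries directly. Thorup (2005) reduced non-private $k$-median to shortest-path computations; our reduction has to work with noisy distances alone.

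### 5.1 Public Demand Points

Here $D$ is a public, nonempty multiset of at most $n^2$ points. We first compute nets, by a variant of the independent set algorithm of Luby (1986).

**Lemma 5.1 (Nets).** *Given public $X,Y_0\subseteq U$ and $r\ge0$, one can use $O(\log^3n)$ queries to find $Y\subseteq X$ such that w.h.p. the following hold. Each point of $Y$ is at distance more than $r$ from $Y_0$ and from the rest of $Y$. Each point of $X$ is within $r+2A$ of $Y_0\cup Y$.*

Next we define radii in the spirit of Mettu and Plaxton (2003). For $0\le j\le2B$, draw an odd number $\Theta(\log n)$ of samples, each containing every element of $D$ independently with probability $2^{-j}$. Let $t_j(v)$ be the median distance from $v$ to these samples. For a price $\lambda>0$, put
$$r^\circ_\lambda(v)=\min_j\big(t_j(v)+\lambda2^{-j}\big),\qquad r_\lambda(v)=A'+r^\circ_\lambda(v).$$
Both functions are 1-Lipschitz in $v$. Also $r_{2\lambda}\le2r_\lambda$, and $r_\lambda^\circ\le\lambda$ on $D$. Let $n_D(v,r)$ count the elements of $D$ at distance at most $r$ from $v$.

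**Lemma 5.2 (Separated sets).** *With high probability, for all $v\in U$ and $\lambda>0$,*
$$r_\lambda(v)\,n_D(v,r_\lambda(v))\ge\lambda/4,\qquad r^\circ_\lambda(v)\,n_D(v,r^\circ_\lambda(v)/2)\le8\lambda.\tag{5}$$
*Moreover, $O(\log^5n)$ queries yield sets $Y_\lambda\subseteq D$ for all $\lambda=2^iA'$, $0\le i\le3B$, such that w.h.p.*
$$\rho(y,y')>10\,r_\lambda(y)\ \text{ for distinct }y,y'\in Y_\lambda,\qquad\rho(v,Y_\lambda)\le42\,r_\lambda(v)\ \text{ for }v\in D.\tag{6}$$

> **Algorithm 5: $k$-median with private weights**
>
> Queries use total budget $\epsilon/2$. Outputs are padded to size $k$.
> 1. Compute the sets $Y_\lambda$. If $|Y_{A'}|\le k$, output $Y_{A'}$.
> 2. If $|Y_\lambda|>k$ at the largest price, output a constant-factor solution (Arya et al., 2004) for the weights $(w_e+Lap(2/\epsilon))_+$.
> 3. Otherwise choose $\lambda$ with $|Y_{2\lambda}|\le k<|Y_\lambda|$. Map $Y_{2\lambda}$ into $Y_\lambda$ by (4), and extend the image to a set $C\subseteq Y_\lambda$ of size $k$.
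> 4. Partition $D$ by an assignment $a:U\to C$ as in (4).
> 5. Form a candidate $F$ by taking a uniformly random element of each nonempty part. Draw $O(\log n)$ candidates, query them, and output the one minimizing $\sum_{v\in D}\hat\rho(v,F)$.

**Theorem 5.3.** *Algorithm 5 is $\epsilon$-DP with respect to $w$ and runs in polynomial time. With high probability,*
$$cost_k(F,D)\le O(1)\,OPT_k(D)+O(\epsilon^{-1}|D|\log^{19}n).$$

### 5.2 Private Demand Points

When $D\subseteq U$ is private, samples from it cannot be queried. Instead, we use SELECT to find candidate centers and replace $D$ by noisy counts on them.

**Lemma 5.4 (Candidate centers).** *There is a polynomial-time algorithm, $\epsilon$-DP with respect to both $w$ and $D$, that outputs a set $Y$ of at most $k\,\mathrm{polylog}(n)$ vertices such that w.h.p.*
$$cost(Y,D)\le2\,OPT_k(D)+\epsilon^{-1}(k\triangle+|D|)\,\mathrm{polylog}(n).$$

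> **Algorithm 6: $k$-median with private weights and demand**
>
> Each line uses budget $\epsilon/4$.
> 1. Compute $Y$ by Lemma 5.4.
> 2. Compute an assignment $a:U\to Y$ as in (4).
> 3. For each $y\in Y$, round $|D\cap a^{-1}(y)|+Lap(4/\epsilon)$ to the nearest integer in $[0,n]$. Let $\hat D$ contain that many copies of $y$.
> 4. Run Algorithm 5 on $\hat D$. If $\hat D$ is empty, output any $k$ vertices.

**Theorem 5.5.** *Algorithm 6 is $\epsilon$-DP with respect to both $w$ and $D$, and runs in polynomial time. With high probability,*
$$cost_k(F,D)\le O(1)\,OPT_k(D)+\epsilon^{-1}(k\triangle+|D|)\,\mathrm{polylog}(n).$$

The term $k\triangle/\epsilon$ is necessary even for a public metric (Gupta et al., 2010). The other term is necessary even for public demand.

**Proposition 5.6.** *For every $n$ divisible by 3, there is a graph on $n$ vertices with the following property for $D=U$ and $k=2$. For every $\epsilon$-DP algorithm, there are weights with $OPT_2(D)=0$ on which its cost is at least $n/(3\epsilon)$ with probability at least $1/(3e^2)$.*

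*Proof.* Take a triangle with edge weights $1/\epsilon$. Attach $n/3-1$ leaves to each corner by edges of weight zero. One of the three groups receives no center with probability at least $1/3$. Set the triangle edge opposite this group to zero, which takes $\lceil1/\epsilon\rceil\le2/\epsilon$ adjacent changes. Now $OPT_2(D)=0$. The group is still missed with probability at least $1/(3e^2)$, and missing it costs $n/(3\epsilon)$. ∎

## 6 Conclusion

Single-source distances in any graph can be released privately with polylogarithmic error, although short paths and all-pairs distances cannot. This suffices to build HSTs and to solve $k$-median when the metric is sensitive. The results are theoretical: the logarithmic exponents and the constant factor are large, and the algorithms have not been implemented. It remains open to find the right exponent in Theorem 3.6, and to match the best non-private multiplicative error in Theorem 5.5.

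## A Proofs

### A.1 Proof of Lemma 2.1

Put $\kappa=\epsilon_0/(2\delta)$. Between adjacent inputs, the unnormalized density and its integral each change by a factor of at most $e^{\epsilon_0/2}$. This proves privacy.

Translate so that $s$ has minimum $0$ at the origin. Let $d\le M$ be the dimension of $Z$, and put $W(\kappa)=\int_Ze^{-\kappa s}$. For $0<\theta\le1$, convexity gives $\theta Z\subseteq Z$ and $s(\theta z)\le\theta s(z)$. Hence
$$W(\kappa)\ge\theta^d\,W(\theta\kappa),\tag{7}$$
with equality at $\theta=1$. So the logarithmic derivative of the right side at $\theta=1$ is nonnegative. That derivative is $d-\kappa E[s]$. ∎

### A.2 Proof of Lemma 3.1

Averaging a plan in $\mathcal P_j$ over the agents gives a mixed action of load at most $2q$. By (1), the score has sensitivity at most $q\Lambda$. It is convex and piecewise linear, and $Z$ depends only on public data and earlier outputs. So Lemma 2.1 applies, and the expected loss of a draw is at most $2Mq\Lambda/\epsilon_0=2K\Lambda/\epsilon_0$.

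Let $V_j$ be the positive part of the largest gain in $\mathcal P_j$, with $V_j=0$ if $\mathcal P_j$ is empty or the algorithm has aborted. All agents may use the given mixed action, so $V_0\ge V^*$.

Fix the history before round $j$, and suppose $V_j>0$. Given $z$, take a plan attaining $-s(z)$, and condition each agent's distribution on its new bit. Over the random bits, this conditioned plan has the same expected gain and load as the original.

In each coordinate, $M$ times its load is a sum of independent variables in $[0,1]$, with mean at most $K(1+\eta)^j$. By the Chernoff bound and a union bound, the conditioned plan lies outside $\mathcal P_{j+1}$ with probability at most $3n^2e^{-\eta^2K/3}\le\beta$. Its gain never exceeds $\Gamma$, so
$$V_{j+1}\ge(\text{its gain})-\Gamma\cdot\mathbf 1[\text{it lies outside }\mathcal P_{j+1}].$$
Taking expectations gives $E[V_{j+1}]\ge V_j-2K\Lambda/\epsilon_0-\beta\Gamma$. This is trivially true when $V_j=0$. Summing over the $B$ rounds proves the claim. ∎

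### A.3 Proof of Proposition 3.2

We use the following result of Lovász and Vempala (2006). A log-concave density on a convex body, given by oracles, can be sampled within total variation $\zeta$. The time is polynomial in the dimension, $\log(1/\zeta)$, the ratio of the radii of given circumscribed and inscribed balls, and the logarithm of the ratio of the largest to the smallest density.

Our scores are values of linear programs of polynomial size. Sample $(z,y)$ from the epigraph $\{z\in Z,\ y\ge s(z)\}$ with density proportional to $e^{-\kappa y}$. Then $z$ has the required law. Applying (7) to the epigraph with $\theta=1/2$ gives $E[e^{\kappa(y-\min s)/2}]\le2^{M+1}$. We may therefore truncate at $\kappa(y-\min s)=O(M+\log(1/\zeta))$.

For the resulting polytope, the ellipsoid method provides membership tests, the affine hull, and an affine map that makes the ratio of radii polynomial (Grötschel et al., 1988). So the draw can be made within total variation $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$.

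Only a discrete result of each draw is kept. It lies in a public set $\Omega$, which is $\{0,1\}^M$ in Algorithm 1 and $\prod_v\{0,\dots,\ell(v)\}$ in Algorithm 2. Take $\zeta=\epsilon_0\beta/(4|\Omega|)$, so that $\log(1/\zeta)$ is polynomial. With probability $\beta$, replace the result by a uniform element of $\Omega$.

With an exact sampler, this mixture is $\epsilon_0$-DP and gives each element probability at least $\beta/|\Omega|$. The approximate sampler therefore changes each probability by a factor in $[1-\epsilon_0/4,\,1+\epsilon_0/4]$. The procedure is thus $2\epsilon_0$-DP. Its distance from the original law is at most $\beta+\zeta\le2\beta$. ∎

### A.4 Proof of Lemma 3.3

Take a flow attaining $Val(\ell,8q,\sigma)$. Cancel its directed cycles, which cannot lower the gain because $w\ge0$. Decompose the result into a probability distribution over paths, allowing single-vertex paths.

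We will assign each path to a marker. A path assigned to $x\in U$ is cut at $x$; the prefix contributes to $f$ and the suffix to $g$. A path assigned to $\bot$ contributes entirely to $g$. Conditioning on the marker defines the actions.

Whatever the assignment, the expected gain equals the gain of the flow. Also $E[f(e)]\le8q$ and $E[g^+(v)]\le\sigma$. It remains to ensure that $E[g(e)]\le2q$ and that the actions satisfy their constraints.

In the last step, assign each path to its final vertex. Then $g(e)=0$, and $g^+(v)\le1\le\sigma/q$, because $q=1/(8N)$ and $\sigma\ge1/N$.

In any other step, first reserve a fraction $q$ of every path for $\bot$. Then process the vertices in reverse topological order, so that $v$ precedes $u$ whenever $uv$ carries flow. If the unassigned paths through the current vertex have mass at least $q$, assign them all to it. At the end, assign the remaining paths to $\bot$.

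Every marker used has mass at least $q$. So its conditional end distribution is bounded by $\sigma/q$.

Now fix an edge $e=uv$. An unreserved path contributes to $g(e)$ only if it goes to $\bot$ or is cut at or before $u$. In both cases it was still unassigned just after $v$ was processed. At that moment, the unassigned paths through $v$ had mass less than $q$. Reserved paths add at most $q$, so $E[g(e)]\le2q$. ∎

### A.5 Proof of Lemma 3.4

*Validity.* By (2), every family in $\mathcal F$ has $len_\ell(f_i)\ge\varphi(x_i)$. Hence, with the other coordinates fixed, $s$ has slope exactly $-1$ in $h_i$ on $[-m,\varphi(x_i)]$. Translating $[-m,\varphi(x_i)-m)$ by $m$ stays in this interval and multiplies the density by $e^{\epsilon_0m/(64K)}$. Thus
$$\Pr[h_i+m<\varphi(x_i)]\le e^{-\epsilon_0m/(64K)}\le\beta/(8Kn).$$
There are $M\le8Kn$ agents, so clipping is needed with probability at most $\beta$.

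*Selection.* By (2), every action has gain at most $\langle\ell^\circ-\varphi,g^+\rangle\le1/(\beta\epsilon_0)$. Lemmas 3.1 and 3.3 give
$$E[V]\ge Val(\ell,8q,\sigma)-41KB/\epsilon_0 .$$

*Measurement.* Fix the outcome of SELECT. It suffices to show that the new value has expectation at least $V-64K/\epsilon_0-m-1$. If $V=0$, this holds because $Val\ge0$. Otherwise, let $(f_i,g_i)$ be the actions of a best plan in $\mathcal P_B$.

The load bound gives $\sum_if_i(e)\le16qM=16K$, so $(f_i)_{i\in I}\in\mathcal F$. Whenever $len_\ell(f_i)>\ell(x_i)$, we may substitute the flow at $x_i$ that uses no edge. Evaluating $s$ at $h_i=\min\{len_\ell(f_i),\ell(x_i)\}$ therefore shows that $\min s\le\sum_{i\in I}len_\ell(f_i)$. By Lemma 2.1,
$$E[s(h)]\le\sum_{i\in I}len_\ell(f_i)+64KM/\epsilon_0.\tag{8}$$
For every family in $\mathcal F$, the $i$th summand in the definition of $s(h)$ is at least $\max\{h_i,\varphi(x_i)\}$. Also $\bar\ell(x_i)\le\max\{h_i,\varphi(x_i)\}+m+1$. Hence
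$$\sum_{i\in I}\bar\ell(x_i)\le s(h)+M(m+1).\tag{9}$$
If $I$ is empty, (8) and (9) hold with $s=0$.

Let $g=\frac1M\sum_ig_i$. By the load bound, $g(e)\le4q$ and $g^+(v)\le(1+\eta)^B\sigma$. In the last step $g(e)=0$. So $g$ is feasible for the new value. Using $\bar\ell\le\ell$ for the agents with marker $\bot$, we get
$$gain_{\bar\ell}(g)\ge V-\frac1M\sum_{i\in I}\big(\bar\ell(x_i)-len_\ell(f_i)\big).$$
Taking expectations and applying (8) and (9) finishes the proof. ∎

### A.6 Proof of Lemma 3.5

Write $e(v)=\ell^\circ(v)-\varphi(v)$ and $e'(v)=\ell'(v)-\varphi(v)$, so that $0\le e'\le e$. Let $N^*$ count the vertices with $e(v)>\theta+\tau$. If $N^*=0$, the claim is trivial.

Otherwise, with probability $1/B$ the pass chooses the power of two $N$ with $N^*/2<N\le N^*$. Condition on this choice. Let $\mu$ be the mean of the $N$ largest values of $e$. Then
$$N(\mu-\theta-\tau)\ge\Psi_{\ell^\circ}(\theta+\tau)/2 .$$
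The uniform mixture of shortest paths from $S$ to these $N$ vertices shows that $Val(\ell^\circ,1,1/N)\ge\mu$. The pass has at most $B$ steps, and $(1+\eta)^{B^2}\le3$. So Lemma 3.4 gives
$$E[Val(\ell',0,3/N)]\ge\mu-\tau .$$

A flow that uses no edge has $f^-=f^+$, and its gain is $\langle e-e',f^+\rangle$. Since $(e-e'-\theta)_+\le(e-\theta)_+-(e'-\theta)_+$ at every vertex,
$$Val(\ell',0,3/N)\le\theta+\frac3N\big(\Psi_{\ell^\circ}(\theta)-\Psi_{\ell'}(\theta)\big).$$
The three displays show that $\Psi(\theta)$ falls by at least $\Psi_{\ell^\circ}(\theta+\tau)/6$ in conditional expectation. For other choices of $N$, it does not increase. Therefore
$$E[\Psi_{\ell'}(\theta)]+\frac1{6B}\Psi_{\ell^\circ}(\theta+\tau)\le\Psi_{\ell^\circ}(\theta).$$
Both $\Psi_{\ell'}(\theta)$ and $\Psi_{\ell^\circ}(\theta+\tau)$ are at least $\Psi_{\ell'}(\theta+\tau)$, which proves the claim. ∎

### A.7 Proof of Theorem 3.6

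*Privacy.* The vector $\varphi$ has $\ell_1$-sensitivity at most $n$, so the initial labeling is $\epsilon_0$-DP. After that, the weights are read only in at most $RB(B+1)$ draws. Each is $2\epsilon_0$-DP given the earlier outputs, whether or not the labels are valid. Aborts depend only on earlier outputs. Composition gives $\epsilon$-DP. The running time follows from Proposition 3.2.

*Accuracy.* With probability at least $1-\beta$, the initial labeling is valid and has error at most $2(n/\epsilon_0)\ln(n/\beta)+1\le1/(\beta\epsilon_0)$. From such a labeling, run the clipped process with exact draws. Labels never increase, so Lemma 3.5 applies to every pass. Using it with $\theta=0,\tau,2\tau,\dots$ gives
$$E[\Psi_\ell(R\tau)]\le e^{-R/(12B)}\,\frac n{\beta\epsilon_0}\le\frac\beta{\epsilon_0}.$$
By Markov's inequality, with probability at least $1-\beta$ every error is at most $R\tau+1/\epsilon_0$. Since $R=O(\log^2n)$, $\tau=O(\epsilon_0^{-1}\log^7n)$ and $\epsilon_0^{-1}=O(\epsilon^{-1}\log^4n)$, this is $O(\epsilon^{-1}\log^{13}n)$.

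By Lemma 3.4 and Proposition 3.2, the implemented algorithm can be coupled to agree with this process except with probability $O(RB^2\beta)$. Taking $c'$ large enough completes the proof. ∎

### A.8 Proof of Lemma 4.1

Let $S_i$ consist of the first $\min\{2^i,|S|\}$ points, for $0\le i\le B$, and put $S_{-1}=\emptyset$. Take $b=\Theta(\log n)$. For each $i$, repeat the following $\Theta(\log n)$ times: place the points of $S_i$ independently into $2b$ random buckets, and query every bucket.

For $u\in S_i\setminus S_{i-1}$, let $d(v,u)$ be the largest answer at $v$ among these buckets of $S_i$ that contain $u$. Put $\tilde\rho(v,u)=d(v,u)+iA$. By (3), $d(v,u)\le\rho(v,u)+A$. This proves the first claim.

Let $W$ be the $b$ points of $S_i$ nearest to $v$, with ties broken by a fixed rule, or all of $S_i$ if $|S_i|\le b$. In each repetition, the bucket of $u$ avoids $W\setminus\{u\}$ with probability at least $1/2$. If $W\ne S_i$, then $S_{i-1}$ meets $W$ with probability at least $1-2^{-b}$, because it is a uniform subset of $S_i$ of at least half its size. In that event, every point of $S_i\setminus W$ is at distance at least $\rho(v,S_{i-1})$ from $v$. So w.h.p., for all $v$ and $u$,
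$$d(v,u)\ge\min\{\rho(v,u),\ \rho(v,S_{i-1})\}.$$

Suppose $\tilde\rho(v,u)<\rho(v,u)$. Then $d(v,u)\ge\rho(v,S_{i-1})$, and in particular $i\ge1$. The point $u'\in S_{i-1}$ nearest to $v$ precedes $u$ and satisfies
$$\tilde\rho(v,u')\le\rho(v,u')+iA\le\tilde\rho(v,u).$$
This is the contrapositive of the second claim. ∎

### A.9 Proof of Theorem 4.2

The tree is a post-processing of $O(\log^3n)$ queries, so it is private and $A'=O(\epsilon^{-1}\log^{17}n)$. Let $\mathcal E$ be the event that the conclusions of Lemma 4.1 hold.

On $\mathcal E$, we have $\tilde\rho(v,v)\le A'\le r_j$, so the first case of line 3 applies. The second conclusion of the lemma gives $\rho(v,c_j(v))\le r_j$. If the lowest common ancestor of $x\ne y$ has level $j$, then $c_j(x)=c_j(y)$, and
$$\rho(x,y)\le2r_j\le\rho^T(x,y)\le4r_j .$$
If $j\ge1$, then also $c_{j-1}(x)\ne c_{j-1}(y)$. Hence
$$\rho^T(x,y)\le8A'+8\sum_jr_j\,\mathbf 1[c_j(x)\ne c_j(y)].$$

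Put $d_u=\min\{\rho(u,x),\rho(u,y)\}$, and let $u$ be the first point with $d_u\le r_j$. Neither $c_j(x)$ nor $c_j(y)$ precedes $u$. If $d_u+\rho(x,y)+A'\le r_j$, both equal $u$. So $c_j(x)\ne c_j(y)$ implies that some $u$ has both of the following properties:

- $r_j\in[d_u,\ d_u+\rho(x,y)+A')$;
- $u$ precedes every other $u'$ with $d_{u'}\le d_u$.

The first property depends only on $\vartheta$, and the second only on the order. If $u$ has rank $i$ by $d_u$, the second has probability at most $1/i$. For any interval $H$, we have $\sum_jE[r_j\mathbf 1[r_j\in H]]\le2|H|$. Summing over $u$,
$$E[\rho^T(x,y)\mathbf 1_{\mathcal E}]\le8A'+16(1+\ln n)(\rho(x,y)+A').$$
Dividing by $\Pr[\mathcal E]\ge1/2$ proves the theorem. ∎

### A.10 Proof of Lemma 5.1

Initially $Y=\emptyset$ and all points of $X$ are alive. To *prune*, query $Y_0\cup Y$ and remove the live points whose answer is at most $r+2A$. Prune once at the start. Then, for $j=B,\dots,0$, perform $\Theta(\log n)$ rounds of the following.

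1. Sample a set $Q$ of live points, each independently with probability $2^{-j-2}$.
2. Add to $Y$ every $y\in Q$ whose estimate of $\rho(y,Q\setminus\{y\})$ exceeds $r+A$.
3. Prune.

The estimates take $2B$ queries. Split $Q$ by each bit of the vertex names, query both halves, and take the smallest answer at $y$ among the halves that do not contain $y$. The result satisfies (3) for the set $Q\setminus\{y\}$. Separation follows from (3), and so does the covering bound for removed points. It remains to show that every point is removed.

Let $N[x]$ be the set of live points within $r+A$ of $x$. We claim that w.h.p. every live $x$ has $|N[x]|\le2^j$ at the start of phase $j$. This is true for $j=B$.

Assume it for phase $j$, and suppose $|N[x]|>2^{j-1}$ in some round. For each $y\in N[x]$, with probability at least $2^{-j-3}$ it is the only sampled point of $N[x]\cup N[y]$. These events are disjoint. Each causes $y$ to be added and $x$ to be removed. So $x$ is removed with probability at least $1/16$ in each such round, and the claim follows for $j-1$.

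After phase 0, a live point would have $|N[x]|\le1/2$. This is impossible, since $x\in N[x]$. ∎

### A.11 Proof of Lemma 5.2

At rate $2^{-j}$, a sample meets a ball containing fewer than $2^j/4$ elements with probability less than $1/4$. It meets a ball containing at least $2^{j+1}$ elements with probability more than $3/4$. Apply the Chernoff bound to the largest ball around $v$ of the first kind and the smallest of the second. W.h.p., for all $v$, $j$ and $r$:

- if $t_j(v)$ is finite, then $n_D(v,t_j(v))\ge2^j/4$;
- if $n_D(v,r)\ge2^{j+1}$, then $t_j(v)\le r$.

For the index $j$ attaining $r^\circ_\lambda(v)$, we have $r_\lambda(v)\ge\max\{t_j(v),\lambda2^{-j}\}$. This gives the first inequality of (5).

For the second, write $r^\circ=r^\circ_\lambda(v)$ and $N=n_D(v,r^\circ/2)$. The case $N=0$ is trivial. If $N=1$, take $j=0$, for which every sample equals $D$. Otherwise take $j$ with $2^{j+1}\le N<2^{j+2}$. In both cases $t_j(v)\le r^\circ/2$. So $r^\circ\le r^\circ/2+4\lambda/N$, as required.

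Querying the samples gives estimates with $r_\lambda\le\hat r_\lambda\le r_\lambda+A\le2r_\lambda$. For each price, split $D$ into classes $X_i=\{v:2^{i-1}<\hat r_\lambda(v)\le2^i\}$. Only $O(\log n)$ classes are nonempty, because $A'\le\hat r_\lambda\le2A'+\lambda$ on $D$.

Process the classes in increasing order. Apply Lemma 5.1 to $X_i$ with radius $10\cdot2^i$, taking $Y_0$ to be the points already chosen at this price. All points in classes up to $i$ have $r_\lambda\le2^i$, which gives the separation in (6). Each $v\in X_i$ is within $10\cdot2^i+2A\le42\,r_\lambda(v)$ of a chosen point. In total there are $O(\log^2n)$ calls to Lemma 5.1. ∎

### A.12 Proof of Theorem 5.3

Privacy follows by composition. There are $O(\log^5n)$ queries, so $A'=O(\epsilon^{-1}\log^{19}n)$. Let $F^*$ be an optimal solution, and write $OPT$ for its cost.

For any price, the balls of radius $2r_\lambda(y)$ around the points $y\in Y_\lambda$ are disjoint by (6). If such a ball misses $F^*$, then by (5) the demand within $r_\lambda(y)$ of $y$ pays at least $\lambda/4$. Thus
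$$\text{at most }4\,OPT/\lambda\text{ of these balls miss }F^*.\tag{10}$$

If the algorithm stops in line 1, each demand point pays at most $84A'$.

If it stops in line 2, some ball misses $F^*$ at a price $\lambda\ge n^3A'$. So $OPT\ge n^3A'/4$. W.h.p. each noisy weight has error at most $A'$. The cost of every solution then changes by at most $n^3A'\le4\,OPT$, and the output costs $O(OPT)$.

Otherwise, write $r=r_\lambda$ and $r^\circ=r_\lambda^\circ$ for the price chosen in line 3. Each $v\in D$ is within $84\,r(v)$ of some $y'\in Y_{2\lambda}$. By (4) and (6), $\rho(y',C)\le43\,r(y')$. Since $r$ is 1-Lipschitz and $r\ge A'$, it follows that $\rho(v,a(v))=O(r(v))$.

Call $y\in C$ *matched* if some optimal center is within $2r(y)$ of it, and let $\pi(y)$ be one such center. For unmatched $y$, put $\pi(y)=y$. Matched points receive distinct optimal centers. Since $|C|=|F^*|=k$, (10) shows that at most $4\,OPT/\lambda$ optimal centers are left unused by the matching.

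For every $v\in D$,
$$\rho(v,\pi(a(v)))\le\rho(v,a(v))+2r(a(v))=O(r(v)).\tag{11}$$
Let $o$ be the optimal center serving $v$, so that $r(v)\le A'+r^\circ(o)+\rho(v,o)$. There are three cases.

- **Case 1: $\rho(v,o)>r^\circ(o)/2$.** Then (11) is $O(A'+\rho(v,o))$.
- **Case 2: $\rho(v,o)\le r^\circ(o)/2$ and $o$ is unused.** Then (11) is $O(A'+r^\circ(o))$. By (5), the terms $r^\circ(o)$ sum to at most $8\lambda$ for each such $o$. Over all unused centers they sum to at most $32\,OPT$.
- **Case 3: $\rho(v,o)\le r^\circ(o)/2$ and $o=\pi(y)$ for a matched $y$.** Then $r(o)\le3r(y)$, so $\rho(v,y)\le3.5\,r(y)$. By (6), every other point of $C$ is farther from $v$ than $6.5\,r(y)>\rho(v,y)+A'$. Hence $a(v)=y$, and the left side of (11) equals $\rho(v,o)$.

Summing gives $\sum_{v\in D}\rho(v,\pi(a(v)))=O(OPT+|D|A')$.

By the triangle inequality, a uniformly random element of a part serves that part at an expected cost of at most twice that of any fixed center. By Markov's inequality, w.h.p. some candidate in line 5 costs at most four times the sum above. Choosing by estimated cost loses at most $|D|A$ more. ∎

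### A.13 Proof of Lemma 5.4

*The algorithm.* Start with $Y$ equal to one fixed vertex, and perform $\Theta(\log^4n)$ rounds. In each round, query $Y$ and put $\ell(v)=\hat\rho(v,Y)$. Choose uniformly a pair $(b,k')$ of powers of two with $1\le b\le2^B$ and $1\le k'<2k$. The number of such pairs is $P\le(B+1)^2$.

Run SELECT on the bidirected graph, with markers $U$ and $q=1/k'$. An action $g$ for $x$ is a unit flow starting at $x$, multiplied by a scalar in $[0,b]$, such that $g^+(v)\le1$ for all $v$. Its load has coordinates $g(e)/b$ and $g^+(v)$. Its gain is
$$\sum_{v\in D}\ell(v)g^+(v)-\langle w,g\rangle .$$
Add the set $X$ of selected markers to $Y$, taking $X=\emptyset$ after an abort. Each round adds at most $2kK$ vertices.

*Privacy.* The actions and loads depend on neither $D$ nor $w$. At load $2q$, a change of the undirected weights changes the gain by at most $4qb$. A change of $D$ changes it by at most $2q\max\ell$. So (1) holds with the public number $\Lambda=4b+2\max\ell$. Split the budget evenly among the polylogarithmically many queries and draws, allowing for the factor 2 in Proposition 3.2.

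*Accuracy.* We analyze exact draws, which w.h.p. can be coupled with the implemented ones. If $\triangle\le A$, every nonempty $Y$ meets the bound. So assume $\triangle>A$, which gives $\max\ell\le2\triangle$.

Fix a shortest-path forest rooted at an optimal solution $F^*$, with vertex-disjoint trees. A tree has *class* $b$ if the number of its demand points lies in $(b/2,b]$. Let $k_b$ be the number of such trees, and let $H_b$ be the sum of $\ell(v)-\rho(v,F^*)$ over their demand points. Then
$$\sum_bH_b\ge cost(Y,D)-OPT .$$

Suppose $k_b\ge1$, and that the round chooses $b$ and the $k'$ with $k_b\le k'<2k_b$. Consider the following mixed action. Each tree of class $b$ is picked with probability $q$, and sends one unit from its root to each of its demand points. With the remaining probability, nothing is sent. The trees are disjoint, so the load is at most $q$. The gain is $qH_b$. Every action has gain at most $n\Lambda$, so Lemma 3.1 gives
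$$E[V]\ge qH_b-3BK\Lambda/\epsilon_0 .$$

Conversely, an action at a marker in $X$ has $\langle w,g\rangle\ge\sum_vg^+(v)\rho(v,X)$. A plan in $\mathcal P_B$ has average $g^+(v)$ at most $2q$. Hence
$$V\le2q\sum_{v\in D}(\ell(v)-\rho(v,X))_+\le2q\,\big(cost(Y,D)-cost(Y\cup X,D)+|D|A\big).$$
Since $k'b\le4|D|$ and $k'\le2k$, we have $k'\Lambda=O(|D|+k\triangle)$. So for this pair, the expected decrease in cost is at least $H_b/2-\xi_0$, for a fixed $\xi_0=\epsilon^{-1}(k\triangle+|D|)\,\mathrm{polylog}(n)$.

For every other pair, the cost does not increase. Put $\Phi=OPT+2(B+1)\xi_0$. Averaging over the pairs gives
$$E[cost(Y\cup X,D)]-\Phi\le\Big(1-\frac1{2P}\Big)\big(cost(Y,D)-\Phi\big).$$
The cost is always at most $n\triangle$. So from any starting set, a block of $\lceil2P\ln n\rceil$ rounds brings the expected cost to at most $\Phi+\triangle$. By Markov's inequality, the block ends with cost at most $2(\Phi+\triangle)$ with probability at least $1/2$. There are $\Omega(\log n)$ blocks and the cost never increases, so this bound holds w.h.p. at the end. ∎

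### A.14 Proof of Theorem 5.5

Given the earlier outputs, each line is $\epsilon/4$-DP for both kinds of adjacency. In line 3 the assignment is already public, so the vector of counts has $\ell_1$-sensitivity one. Also $|\hat D|\le n^2$, as Algorithm 5 requires.

Take $A'$ to be the larger of its values in lines 2 and 4. If $\triangle\le A'$, every solution meets the bound, so assume $\triangle>A'$.

W.h.p. the counts have total error at most $\Xi=\epsilon^{-1}k\,\mathrm{polylog}(n)$. By (4) and the triangle inequality, every nonempty set $F$ satisfies
$$|cost(F,\hat D)-cost(F,D)|\le cost(Y,D)+|D|A'+\Xi\triangle .$$
By Lemma 5.4, the right side is at most $2\,OPT_k(D)+\epsilon^{-1}(k\triangle+|D|)\,\mathrm{polylog}(n)$.

Apply this inequality to an optimal solution for $D$ and to the output, and use Theorem 5.3 on $\hat D$. Its additive error is $O(|\hat D|A')=O(|D|A'+\Xi\triangle)$, which is within the claimed bound. ∎
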